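# Explainable Voting in Electorates of Every Size

Claude

*Autonomous unpublished manuscript*

## Abstract

An election outcome can be explained by deriving it, step by step, from axioms. Peters, Procaccia, Psomas and Zhou proved a general lower bound on the length of such derivations, which gives $\Omega(m^2)$ for the Borda rule with $m$ alternatives. Their bound, however, applies only in the limit where $m$ is fixed and the number $n$ of voters grows. We prove a general lower bound that holds for finite electorates, recovers theirs in the limit, and covers further axioms such as neutrality. For Borda, we match it at every $m$ and $n$. Both in the worst case and for almost all profiles, the optimal length is $\Theta(n+\log m)$ for $n\le m$, $\Theta(m\log n/\log m)$ for $m<n\le m^m$, and $\Theta(m^2)$ beyond that. We also give an axiomatization of Borda under which $O(m)$ steps suffice for every $n$.

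## 1 Introduction

Voters who doubt an election result may be persuaded by an argument that derives it from principles they accept. Building on Young [1974], Cailloux and Endriss [2016] showed that every Borda outcome has such an explanation. Peters et al. [2020] asked how long explanations must be. Their main theorem says that if a rule and its axioms are built on a linear space of dimension $d$, then a random profile requires $\Omega(d)$ steps as $n\to\infty$. For Borda this gives $\Omega(m^2)$, matching their upper bound.

To our knowledge, these are still the best bounds in this model. Other work concerns the computational problem of finding justifications [Boixel and Endriss, 2020, Boixel and de Haan, 2021, Nardi et al., 2022], or explanations that consist of parts of the input rather than derivations [Contet et al., 2024, 2026].

**Applications** Length matters most when there are many alternatives. Peters et al. discuss a food donation system with hundreds of them [Lee et al., 2019], and conclude that such settings call for a new axiomatization of Borda. But a limit taken with $m$ fixed is least informative exactly when $m$ is large. We need to know how the length depends on $m$ and $n$ together.

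**Our Approach** We measure information rather than dimension. An axiom instance may mention arbitrarily large profiles, so there are infinitely many explanations of a given length. Nevertheless, we show that each step accounts for only a bounded number of bits of the election's tally. A random tally contains many bits, so it needs many steps. This strategy descends from Stearns's [1959] count of the voters needed to generate a tournament. For the upper bound, we construct explanations whose steps carry as much information as possible, up to a constant factor.

**Our Results** Define

$$
L(m,n)=\begin{cases} n+\log m & \text{if } n\le m,\\ m\log n/\log m & \text{if } m<n\le m^m,\\ m^2 & \text{if } n>m^m.\end{cases}
$$

In Section 3 we explain every Borda outcome in $O(L(m,n))$ steps, using exactly the axioms of Peters et al. (Theorem 1). This is $O(m)$ whenever $n$ is polynomial in $m$. We then strengthen one symmetry axiom and obtain $O(m)$ steps for all $n$ (Theorem 2). This provides the kind of axiomatization that their discussion asks for.

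In Section 4 we give our main result, a general lower bound for finite electorates (Theorem 3). We use it to show that both upper bounds are tight for almost all profiles. In particular, the known quadratic bound holds precisely when $n=m^{\Omega(m)}$. We also obtain tight bounds for Borda with neutrality, for plurality, and for approval voting.

## 2 Preliminaries

We work in the model of Cailloux and Endriss [2016] and Peters et al. [2020].

### 2.1 Basic Terminology

Let $\mathcal A$ be a set of $m\ge2$ alternatives. A *profile* is a non-empty finite multiset of ballots, which are strict rankings unless stated otherwise. We write $\mathbf R\oplus\mathbf R'$ for the sum of two profiles and $k\mathbf R$ for $k$ copies of $\mathbf R$. An *outcome* is a non-empty subset of $\mathcal A$, and a *voting rule* maps profiles to outcomes. Logarithms are binary.

The *delta vector* $\delta^{\mathbf R}$ is the antisymmetric matrix of majority margins. It lies in a rational vector space $\Delta$ of dimension $\binom m2$. For $v\in\Delta$, let $\beta(v)_a=\sum_b v_{ab}$. The Borda winners are the alternatives that maximize $\beta(\delta^{\mathbf R})_a$.

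We write $\mathbf R^n$ for a profile of $n$ independent, uniformly random ballots. *With high probability* means with probability tending to 1 as $\max\{m,n\}\to\infty$.

### 2.2 Explainability Framework

The atom $[\mathbf R\mapsto A]$ is true for a rule $f$ if $f(\mathbf R)=A$. An *axiomatization* $\mathcal S$ is a set of propositional formulae over these atoms, called *instances*. An *explanation* of $A$ at $\mathbf R$ is a sequence of formulae ending in $[\mathbf R\mapsto A]$. Each formula, or *step*, is an instance, a tautology, a formula expressing that a profile has exactly one outcome, or a consequence of earlier steps by modus ponens. By soundness, any rule that satisfies the instances used must select $A$ at $\mathbf R$.

An *elementary profile* for $A$ has two voters. Both rank $A$ above its complement, and they disagree on all other pairs. A *cyclic profile* consists of the $m$ rotations of one ranking. The axiomatization $\mathcal S_{\rm Borda}$ has the following instances.

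1. **ELEM**: $[\mathbf R\mapsto A]$ for the elementary profile $\mathbf R$ for $A$.
2. **CYCL**: $[\mathbf R\mapsto\mathcal A]$ for cyclic $\mathbf R$.
3. **CANC**: $[\mathbf R\mapsto\mathcal A]$ if $\delta^{\mathbf R}=0$.
4. **REINF**: $[\mathbf R\mapsto A]\wedge[\mathbf R'\mapsto A']\to[\mathbf R\oplus\mathbf R'\mapsto A\cap A']$ if $A\cap A'\neq\emptyset$.
5. **REINF-SUB**: $[\mathbf R\oplus\mathbf R'\mapsto A]\wedge[\mathbf R'\mapsto\mathcal A]\to[\mathbf R\mapsto A]$.
6. **SIMP**: $[k\mathbf R\mapsto A]\to[\mathbf R\mapsto A]$.
7. **MULT**: $[\mathbf R\mapsto A]\to[k\mathbf R\mapsto A]$.

## 3 Upper Bounds for Borda

Our first result shortens explanations without changing the axioms.

**Theorem 1.** *The Borda outcome of every profile with $n$ voters and $m$ alternatives can be explained from $\mathcal S_{\rm Borda}$ in $O(L(m,n))$ steps.*

The proof, in Appendix B.1, expresses $\delta^{\mathbf R}$ as a linear combination of few rankings. We write the margins in base $\lceil\sqrt m\,\rceil$ and handle each digit position with $O(m)$ matchings. To make this possible, we split each digit randomly into two, which spreads equal values evenly over the complete graph.

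The justification for **CYCL** is that a cyclic relabeling of the alternatives leaves the profile unchanged. That justification applies equally to every profile with this symmetry:

- **SYM**: $[\mathbf R\mapsto\mathcal A]$ if $\mathbf R$ is invariant under relabeling by some $m$-cycle on $\mathcal A$.

Let $\mathcal S_{\rm Sym}$ be $\mathcal S_{\rm Borda}$ with **CYCL** replaced by **SYM**. Borda satisfies **SYM**, and **SYM** contains **CYCL**, so $\mathcal S_{\rm Sym}$ also characterizes Borda.

**Theorem 2.** *The Borda outcome of every profile with $n$ voters and $m$ alternatives can be explained from $\mathcal S_{\rm Sym}$ in $O(\min\{n+\log m,\,m\})$ steps.*

The proof is in Appendix B.2.

## 4 A General Lower Bound for Finite Electorates

We now turn to our main result. Complete proofs are in the appendices.

### 4.1 Mathematical Framework

As in Peters et al., an *embedding* of a rule $f$ into a $d$-dimensional rational space $V$ consists of maps $h,g$ with $f(\mathbf R)=g(h(\mathbf R))$. We require that $h(\mathbf R\oplus\mathbf R')=h(\mathbf R)+h(\mathbf R')$ and that the image of $h$ spans $V$. There are finitely many ballots, so we can fix coordinates in which $h$ maps each ballot into $\{-q,\dots,q\}^d$ for some integer $q\geq1$. In all our applications, $q=1$.

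We treat two classes of axiomatizations. The first is the class studied by Peters et al.

**Definition 1.** *Suppose we are given:*

- *an operation $\circ$ such that $g(v+v')=g(v)\circ g(v')$ whenever the right side is non-empty;*
- *a set of base profiles whose images lie in a union of $N\ge1$ one-dimensional subspaces;*
- *a possibly empty set $T$ of linear functionals on $V$.*

*The axiomatization $\mathcal S_{\rm emb}$ consists of:*

1. **ADD**: *$[\mathbf R\mapsto A]\wedge[\mathbf R'\mapsto A']\to[\mathbf R\oplus\mathbf R'\mapsto A\circ A']$ if $A\circ A'\ne\emptyset$.*
2. **EMB**: *$[\mathbf R\mapsto A]\to[\mathbf R'\mapsto A]$ if $h(\mathbf R)=h(\mathbf R')$.*
3. **INIT**: *$[\mathbf R\mapsto f(\mathbf R)]$ for base profiles $\mathbf R$.*
4. **PRED**: *$\bigvee_{A\in g(\ker t)}[\mathbf R\mapsto A]$ if $t\in T$ and $t(h(\mathbf R))=0$.*

*We call $\mathcal S$ additive, with integer constant $c\ge1$, if each of its instances can be proved from $\mathcal S_{\rm emb}$ using at most $c$ instances of* **INIT** *and* **PRED**.

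Peters et al. call such an $\mathcal S$ *asymptotically weaker* than $\mathcal S_{\rm emb}$. Let $s$ be the least size of a finite set $T'\subseteq T$ such that $g$ is constant on some translate of $\bigcap_{t\in T'}\ker t$, with $s=\infty$ if there is none. This number plays the role of their *sensitivity*.

The second class needs no operation $\circ$ and allows linear transformations of profiles.

**Definition 2.** *A template of width $p+p'$ is a list of linear maps $\Lambda_1,\dots,\Lambda_p:V\to V$ and vectors $u_1,\dots,u_{p'}\in V$, where $p,p'\ge0$. A formula*

$$[\mathbf R_1\mapsto A_1]\wedge\dots\wedge[\mathbf R_p\mapsto A_p]\to[\mathbf R\mapsto A]$$

*fits the template if $h(\mathbf R)$ lies in the span of $\Lambda_1h(\mathbf R_1),\dots,\Lambda_ph(\mathbf R_p),u_1,\dots,u_{p'}$. For $N,r\ge1$, we call $\mathcal S$ an $(N,r)$-Horn axiomatization if there are $N$ templates of width at most $r$ such that every instance fits one of them.*

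When $p=0$, the formula is just an atom. An example with $p=1$ is *neutrality*, $[\mathbf R\mapsto A]\to[\sigma\mathbf R\mapsto\sigma A]$ for a permutation $\sigma$ of $\mathcal A$. Relabeling acts linearly on $\Delta$, so neutrality needs one template for each $\sigma$.

We attach two numbers to an axiomatization and an electorate size $n$. The first, $w$, bounds the information in one step. The second, $\kappa$, is the length up to which this bound applies.

| Class | $w$ | $\kappa$ |
|---|---|---|
| additive | $c\log(3Nqn)$ | $s/c$ |
| $(N,r)$-Horn | $\log(2N)+r\log(3qnd^3)$ | $(2^m-2)/r$ |

### 4.2 Theorem Statement and Proof

Let $\xi,\xi'$ be the images of two independent ballots drawn from a distribution $\mathcal D$. The *spread* of $\mathcal D$ is the least non-zero value of $\Pr[\lambda(\xi)\ne\lambda(\xi')]$ over linear functionals $\lambda$.

**Theorem 3.** *Let $f$ be embedded into a space $V$ of dimension $d\ge1$, and let $\mathcal S$ be an additive or Horn axiomatization that $f$ satisfies.*

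*(i) For every integer $1\le k<\kappa$, the $n$-voter profiles whose outcome can be explained in at most $k$ steps have at most $2^{kw}$ distinct images under $h$.*

*(ii) Let $d\ge2$, and draw $n$ ballots independently from a distribution with spread $\alpha$ whose support has an image spanning $V$. Let $\ell$ be the largest even integer not exceeding $\alpha n/(9d)$, and assume $\ell\ge2$. With probability at least $1-2\ell^{-d/16}$, every explanation of the outcome has length at least*

$$\min\Big\{\kappa,\ \frac{d\log\ell}{16\,w}\Big\}.$$

This implies Theorem 2 of Peters et al. In their setting $\mathcal S$ is additive, $T=\emptyset$, and $g$ is non-constant (which their proof also needs), so $\kappa=\infty$. Once $n\ge\max\{Nq,(36d/\alpha)^2\}$, we have $\ell\ge\sqrt n$ and $w\le c\log(3n^2)$, and the bound is $\Omega(d/c)$.

The proof is in Appendix A. For Horn axiomatizations, we show that an explanation shorter than $\kappa$ cannot complete a case distinction over outcomes, so it must contain a direct chain of inferences. The chain expresses $h(\mathbf R)$ as a low-degree polynomial in few unknown coefficients. Such a polynomial map hits few integer points of bounded size, however large the coefficients are.

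### 4.3 Implications for Specific Rules

Combining part (i) with an estimate of the information in random majority margins shows that Theorems 1 and 2 are optimal.

**Corollary 1.** *Both in the worst case over $n$-voter profiles and with high probability on $\mathbf R^n$, the shortest explanation of the Borda outcome has length $\Theta(L(m,n))$ under $\mathcal S_{\rm Borda}$, and $\Theta(\min\{n+\log m,\,m\})$ under $\mathcal S_{\rm Sym}$. The implied constants are absolute.*

Young's [1974] original axioms are reinforcement, cancellation, neutrality, and *faithfulness*, which says that a lone voter's top choice wins. The lower bound covers them as well.

**Corollary 2.** *For $n\ge\log m$, the bound $\Theta(L(m,n))$ of Corollary 1 continues to hold when neutrality and faithfulness are added to $\mathcal S_{\rm Borda}$.*

Finally, embed plurality and approval voting into $\mathbb Q^m$ by their score vectors, where approval ballots are non-empty sets. Let $\mathcal S_{\rm Score}$ be $\mathcal S_{\rm emb}$ with $\circ=\cap$ and the functionals $v_a-v_b$. Its base profiles are all profiles whose score vector is a multiple of an indicator vector $\mathbf 1_A$.

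**Corollary 3.** *For plurality and approval voting, every outcome can be explained from $\mathcal S_{\rm Score}$ in $O(\min\{m,\log(2n)\})$ steps. If $n\ge m^3$, then with high probability $\mathbf R^n$ requires $\Omega(\min\{m,\log n\})$ steps.*

The lower bound extends to all asymptotically weaker axiomatizations, including those that Peters et al. consider for these two rules.

## 5 Discussion

The axioms of $\mathcal S_{\rm Borda}$ force quadratic explanations only in electorates of size $m^{\Omega(m)}$. For a committee of $n$ people choosing among many alternatives, our construction uses at most $n$ cyclic profiles and $O(\log(mn))$ elementary ones. For larger electorates we have not optimized the constants. Like earlier work, we count steps, and not the size of the profiles that they display.

The Horn case of Theorem 3 relies on each instance naming specific outcomes, as it does in the standard model. It is open whether Corollary 2 survives in a stronger calculus where one step may assert $f(\sigma\mathbf R)=\sigma f(\mathbf R)$ without naming $f(\mathbf R)$.

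## Broader Impact

Shorter explanations may make collective decisions easier to audit. They certify only that an outcome follows from the ballots and the axioms, and say nothing about whether the ballots were gathered fairly.

## A Proof of Theorem 3

The image of every $n$-voter profile lies in the grid $\Gamma=\{-qn,\dots,qn\}^d$.

### A.1 Part (i) for Additive Axiomatizations

The first lemma is the perturbation argument of Peters et al.

**Lemma 1.** *If an explanation of $f(\mathbf R)$ from $\mathcal S_{\rm emb}$ uses fewer than $s$ instances of* **PRED**, *then $h(\mathbf R)$ lies in the span $U$ of the images of the profiles in its* **INIT** *instances.*

*Proof.* Suppose not, and choose a linear functional $\lambda$ that vanishes on $U$ and has $\lambda(h(\mathbf R))=1$. By the definition of $s$, there is a vector $z$ in the kernel of every functional used such that $g(h(\mathbf R)+z)\ne g(h(\mathbf R))$. Put $\phi(v)=v+\lambda(v)z$ and $f'(\cdot)=g(\phi(h(\cdot)))$.

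Since $\phi$ is linear, $f'$ satisfies **ADD** and **EMB**. Since $\phi$ fixes $U$ pointwise and preserves the functionals used, $f'$ satisfies the **INIT** and **PRED** instances used. But $f'(\mathbf R)\neq f(\mathbf R)$, contradicting soundness. ∎

An explanation from $\mathcal S$ with at most $k<s/c$ steps yields one from $\mathcal S_{\rm emb}$ with at most $ck<s$ instances of **INIT** and **PRED**. By Lemma 1, $h(\mathbf R)$ lies in one of at most $N^{ck}$ subspaces of dimension at most $ck$. Each subspace projects injectively onto some set of at most $ck$ coordinates, so it contains at most $(2qn+1)^{ck}$ points of $\Gamma$ [cf. Odlyzko, 1988]. The total is at most $(3Nqn)^{ck}=2^{kw}$. ∎

### A.2 Part (i) for Horn Axiomatizations

A *chain* is a sequence of instances in which every premise is the conclusion of an earlier instance.

**Lemma 2.** *If $f(\mathbf R)$ has an explanation with at most $k<(2^m-2)/r$ steps, then some chain of at most $k$ instances ends with the conclusion $[\mathbf R\mapsto f(\mathbf R)]$.*

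*Proof.* Consider only the instances in the explanation. Start with $F=\emptyset$, and repeatedly add to $F$ a new conclusion of an instance whose premises all lie in $F$, until this is no longer possible. Every atom in $F$ is true for $f$. It suffices to show that $[\mathbf R\mapsto f(\mathbf R)]\in F$.

The instances have at most $rk<2^m-2$ premises in total. Hence some outcome $B\ne f(\mathbf R)$ occurs in no premise. Define

$$f'(\mathbf R')=\begin{cases}f(\mathbf R')&\text{if }[\mathbf R'\mapsto f(\mathbf R')]\in F,\\ B&\text{otherwise.}\end{cases}$$

Suppose that all premises of an instance are true for $f'$. None of them mentions $B$, so all lie in $F$. The conclusion then lies in $F$ too, and is true for $f'$. Thus $f'$ satisfies every instance used. Soundness gives $f'(\mathbf R)=f(\mathbf R)\ne B$, so the desired atom lies in $F$. ∎

The next lemma adapts the linear independence argument of Rónyai et al. [2001].

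**Lemma 3.** *The image of a polynomial map $P:\mathbb Q^j\to\mathbb Q^d$ of degree at most $k$ contains at most $(2qndk+1)^j$ points of $\Gamma$.*

*Proof.* For each $v\in\Gamma$, coordinatewise Lagrange interpolation gives a polynomial $I_v$ of degree at most $2qnd$ that equals 1 at $v$ and 0 elsewhere on $\Gamma$. As $v$ ranges over the grid points in the image of $P$, the polynomials $I_v(P(x))$ are linearly independent, as evaluation at preimages shows. They have $j$ variables and degree at most $2qndk$, so they lie in a space of dimension at most $(2qndk+1)^j$. ∎

If $k>d$, then already $|\Gamma|\le2^{kw}$, so assume $k\le d$. The *skeleton* of a chain records a template for each instance, and for each premise an earlier instance that supplies it. Chains of length at most $k$ have at most $k(Nk^r)^k\le(2Nk^r)^k$ skeletons.

Fix a skeleton, and treat the coefficients of the linear combinations in Definition 2 as variables. There are at most $rk$ of them. By induction, the image of the profile in the $i$th conclusion is a polynomial of degree at most $i$ in these variables, and this polynomial depends only on the skeleton. By Lemmas 2 and 3, the number of possible values of $h(\mathbf R)$ is at most

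$$(2Nk^r)^k(2qndk+1)^{rk}\le(2N)^k(3qnd^3)^{rk}=2^{kw}.\qquad∎$$

### A.3 Part (ii)

We use the following inequality.

**Lemma 4** (Ferber et al. [2018, Theorem 1.11]). *Partition vectors $a_1,\dots,a_n\in\mathbb R^d$ into an even number $\ell$ of groups, with ranks $r_1,\dots,r_\ell$. For independent uniform signs $\epsilon_i$ and every $u$,*

$$\Pr\Big[\sum_i\epsilon_ia_i=u\Big]\le\Big(2^{-\ell}\tbinom{\ell}{\ell/2}\Big)^{(r_1+\dots+r_\ell)/\ell}.$$

Generate each ballot by drawing two independent ballots, with images $\xi_i,\xi_i'$, and choosing one by a fair coin. Conditional on the pairs, $h(\mathbf R)$ is a translate of $\sum_i\epsilon_ia_i$, where $a_i=(\xi_i-\xi_i')/2$. Let $V_0$ be the span of all possible values of $a_i$. Then $\dim V_0\ge d-1\ge d/2$.

Since $\lceil8d/\alpha\rceil\le9d/\alpha$, we can partition the voters into $\ell$ groups of size at least $8d/\alpha$. Reveal the vectors of one group in turn. While they fail to span $V_0$, some functional vanishes on them but not on $V_0$, so the next vector raises the rank with probability at least $\alpha$. By the Chernoff bound, the group fails to span $V_0$ with probability at most

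$$\Pr\big[\mathrm{Bin}(\lceil8d/\alpha\rceil,\alpha)<d\big]\le e^{-(7/8)^2\cdot4d}\le e^{-3d}.$$

More than half of the groups fail with probability at most $2^\ell e^{-3d\ell/2}\le e^{-d\ell}\le\ell^{-d/8}$. Otherwise the average rank is at least $d/4$. Since $2^{-\ell}\binom\ell{\ell/2}\le\ell^{-1/2}$, Lemma 4 then bounds the conditional probability of any value by $\ell^{-d/8}$. Hence $\Pr[h(\mathbf R)=v]\le2\ell^{-d/8}$ for every $v$.

Let $k$ be the largest integer strictly below the claimed bound; we may assume $k\ge1$. By part (i), an explanation with at most $k$ steps exists with probability at most $2^{kw}\cdot2\ell^{-d/8}\le2\ell^{-d/16}$. ∎

## B Details for Borda

For $x\in\mathbb Q^{\mathcal A}$, let $(\nabla x)_{ab}=x_a-x_b$. Define the *cyclic part* of $v\in\Delta$ by

$$C(v)=mv-\nabla\beta(v).$$

The entries of $\beta(v)$ sum to zero, so $\beta(C(v))=0$. The elementary profile for $A$ has delta vector $2\nabla\mathbf 1_A$. The cyclic profile generated by a ranking $\pi$ has delta vector $C(\delta^\pi)$: if $\pi$ puts $a,b$ in positions $i<j$, then both vectors have $(a,b)$ entry $m-2(j-i)$.

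### B.1 Proof of Theorem 1

The next lemma follows the scheme of Young [1974], Cailloux and Endriss [2016], and Peters et al. [2020]. We add a binary expansion to save elementary profiles.

**Lemma 5.** *Let $\mathbf R$ have $n$ voters. Suppose that $C(\delta^{\mathbf R})$ is a non-negative rational combination of the delta vectors of $k$ profiles, each declared a complete tie by an axiom instance. Then these instances and $\mathcal S_{\rm Borda}$ explain the Borda outcome $W$ of $\mathbf R$ in $O(k+\min\{m,\log(mn)\})$ steps.*

*Proof.* The deficits $e_a=\max_b\beta(\delta^{\mathbf R})_b-\beta(\delta^{\mathbf R})_a$ are integers in $[0,2mn]$, and they vanish exactly on $W$. Using either level sets or binary digits, write $e=\sum_ip_i\mathbf 1_{\mathcal A\setminus A_i}$ with $O(\min\{m,\log(mn)\})$ terms and all $p_i>0$. Include a term with $A_i=\mathcal A$ so that the sum is non-empty. Then $\bigcap_iA_i=W$ and

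$$m\delta^{\mathbf R}=\sum_ip_i\nabla\mathbf 1_{A_i}+C(\delta^{\mathbf R}).$$

Clearing denominators gives a profile $\mathbf P$ with $\delta^{\mathbf P}=K\delta^{\mathbf R}$ for a positive integer $K$, where $\mathbf P$ is a sum of multiples of the elementary profiles for the $A_i$ and of the $k$ tied profiles. With **MULT** and **REINF**, we derive $[\mathbf P\mapsto W]$ in $O(1)$ steps per summand.

Let $\overline{\mathbf P}$ be $\mathbf P$ with all ballots reversed. By **CANC**, both $K\mathbf R\oplus\overline{\mathbf P}$ and $\overline{\mathbf P}\oplus\mathbf P$ are complete ties. Now **REINF** gives $[K\mathbf R\oplus\overline{\mathbf P}\oplus\mathbf P\mapsto W]$, **REINF-SUB** gives $[K\mathbf R\mapsto W]$, and **SIMP** gives $[\mathbf R\mapsto W]$. ∎

Fix a ranking $\pi_0$ and orient all pairs according to it. This identifies $\Delta$ with the edge weightings of the complete graph on $\mathcal A$, and $\delta^{\pi_0}$ with the all-ones weighting.

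The indicator vector of a matching is a linear combination of the delta vectors of two rankings [cf. McGarvey, 1953, Erdős and Moser, 1964]. Indeed, if the oriented edges are $a_1b_1,\dots,a_jb_j$ and the unmatched alternatives are $z_1,\dots,z_i$, then the rankings

$$(a_1,b_1,\dots,a_j,b_j,z_1,\dots,z_i)\quad\text{and}\quad(z_i,\dots,z_1,a_j,b_j,\dots,a_1,b_1)$$

agree exactly on the matched pairs.

**Lemma 6.** *Let $B=\lceil\sqrt m\,\rceil$. Every edge weighting $z$ with values in $\{0,\dots,B-1\}$ is a linear combination of at most $26m$ indicator vectors of matchings.*

*Proof.* Choose a weighting $x$ with independent uniform values in $\{0,\dots,B-1\}$, and let $y=(z-x)\bmod B$. Then $y$ has the same distribution as $x$, and $z=x+y-B\gamma$ for a 0/1 weighting $\gamma$.

For a given vertex and value, the number of incident edges on which $x$ takes that value is binomial with mean at most $m/B$. By the Chernoff bound, it is at least $6m/B$ with probability at most $2^{-6m/B}$. The same holds for $y$. Since $B\le2\sqrt m$ and $u2^{-u}\le0.54$ for all $u$, the sum of these probabilities is at most

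$$2mB\cdot2^{-6m/B}\le4\big(\sqrt m\,2^{-\sqrt m}\big)^3<1.$$

So we can choose $x$ such that all $2B$ value classes of $x$ and $y$ have maximum degree at most $6m/B$. Greedy edge coloring splits a graph of maximum degree $D$ into at most $2D$ matchings. Thus $x$ and $y$ need at most $12m$ matchings each, and $\gamma$ needs at most $2m$. ∎

*Proof of Theorem 1.* Suppose that $\delta^{\mathbf R}$ is a linear combination of the delta vectors of $k$ rankings. Reversing a ranking negates its delta vector, so we may take the coefficients to be non-negative. Applying the linear map $C$ gives the hypothesis of Lemma 5, with $k$ cyclic profiles. As $\min\{m,\log(mn)\}=O(L(m,n))$, it remains to achieve $k=O(L(m,n))$.

If $n\le m$, use the voters' own rankings. If $n>m^m$, treat each edge as a matching. Otherwise, note that $\delta^{\mathbf R}+n\delta^{\pi_0}$ has integer entries in $[0,2n]$. These have $O(\log n/\log m)$ digits in base $B$, and Lemma 6 handles each digit position with at most $52m$ rankings. One further ranking removes the term $n\delta^{\pi_0}$. ∎

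### B.2 Proof of Theorem 2

Call $z\in\Delta$ *circulant* if, for some labeling of $\mathcal A$ by $\mathbb Z_m$, we have $z_{xy}=\psi(y-x)$ for an odd function $\psi:\mathbb Z_m\to\mathbb Q$. Circulant vectors satisfy $\beta(z)=0$.

**Lemma 7.** *For $m\ge5$, every $v\in\Delta$ with $\beta(v)=0$ is a sum of at most $6(m-1)$ circulant vectors.*

*Proof.* Fix distinct $a,b$, and let $Y=\mathcal A\setminus\{a,b\}$. Say that $u\in\Delta$ *realizes* $D\in\mathbb Q^Y$ if $u_{by}=D(y)$ for all $y\in Y$ and $u$ vanishes on pairs inside $Y$.

First suppose that $D$ is a linear combination of the vectors $\mathbf 1_{\{y,y'\}}$ over the edges of a matching on $Y$. Label $b$ by 0 and $a$ by 1. The involution $y\mapsto1-y$ has at most one fixed point in $\mathbb Z_m\setminus\{0,1\}$. We can therefore label $Y$ so that each matched pair is an orbit, and then $D(y)=D(1-y)$.

Extend $D$ by $D(0)=D(1)=-\frac12\sum_{y\in Y}D(y)$. Its values now sum to zero, so there is a unique $\psi$ with $\psi(0)=0$ and $\psi(y)-\psi(y-1)=D(y)$ on $\mathbb Z_m$. The function $y\mapsto-\psi(-y)$ satisfies the same conditions, so $\psi$ is odd. Let $z$ be the corresponding circulant vector, and obtain $z'$ from it by exchanging $a$ and $b$. Then $z-z'$ is a sum of two circulant vectors, and it realizes $D$.

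Next, enumerate $Y$ as $y_1,\dots,y_{m-2}$, and consider the path in this order together with the edge $y_1y_3$. This graph is a union of three matchings. Its vectors $\mathbf 1_{\{y,y'\}}$ span $\mathbb Q^Y$, because the triangle yields $\mathbf 1_{\{y_1\}}$ and the path then yields the other unit vectors. So every $D$ is realized by a sum of six circulant vectors.

Finally, keep $a$ fixed. For each $b\ne a$, realize $D(y)=v_{by}/2$, and let $u$ be the sum of the resulting vectors. A pair $\{b,y\}$ that avoids $a$ receives half of its value from $b$ and half from $y$, so $u$ and $v$ agree on it. Since $\beta(u)=\beta(v)=0$, they also agree on the pairs that contain $a$. ∎

*Proof of Theorem 2.* Theorem 1 covers the cases $n\le m$ and $m\le4$. Otherwise, apply Lemma 7 to $C(\delta^{\mathbf R})$. By the two-ranking construction above, each circulant summand has a positive multiple that is the delta vector of some profile. Add up the $m$ relabelings of that profile by translations of $\mathbb Z_m$. The result is a complete tie by **SYM**, and its delta vector is again a positive multiple of the summand. Lemma 5 now gives $O(m)$ steps. ∎

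### B.3 Proof of Corollaries 1 and 2

Part (ii) of Theorem 3 requires more voters than dimensions. To cover all $n$, we estimate the distribution of the margins directly. Let

$$M=\max\{m,n\},\qquad\mu=\min\{m,n\},\qquad H=\frac{m\mu\log M}{288}.$$

**Lemma 8.** *If $M\ge2^{12}$, then on a suitable probability space there is an event $G$ with $\Pr[G]\ge1-2M^{-\mu/48}$ such that $\Pr[G\text{ and }\delta^{\mathbf R^n}=v]\le2^{-H}$ for every $v$.*

*Proof.* Generate the rankings from independent uniform utilities $U_{ia}\in[0,1]$. Fix disjoint sets $X,Y\subseteq\mathcal A$ of size $\lfloor m/2\rfloor\ge m/3$. The *row* of an alternative $x\notin Y$ is the vector $(|\{i:U_{ix}>U_{iy}\}|)_{y\in Y}$. Conditional on the utilities of $Y$, the rows of $X$ are independent and identically distributed. Let $\rho$ be the conditional probability that two independent rows coincide.

To bound $\mathbb E\rho$, introduce two auxiliary alternatives $x,x'$ and condition on their utilities instead. Put $p_i=|U_{ix}-U_{ix'}|$ and $\nu=\sum_ip_i(1-p_i)$. The coordinates of the difference of their rows are independent. Each is a sum, with fixed signs, of independent Bernoulli variables with parameters $p_i$. We have $|1-p+pe^{\mathrm it}|\le e^{-p(1-p)(1-\cos t)}$. So, by Fourier inversion, each coordinate vanishes with probability at most

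$$\frac1{2\pi}\int_{-\pi}^{\pi}e^{-\nu(1-\cos t)}\,dt\le\frac1{2\pi}\int_{-\pi}^{\pi}\frac{dt}{1+\nu(1-\cos t)}=\frac1{\sqrt{1+2\nu}}.$$

Let $\theta=M^{-1/2}$. The $p_i$ are independent, and each lies outside $[\theta,1-\theta]$ with probability $2\theta$. More than half of them do so with probability at most $2^n(2\theta)^{n/2}\le M^{-n/8}$. Otherwise $\nu\ge n\theta/4$, and Bernoulli's inequality gives

$$1+2\nu\ge1+\frac nM\cdot\frac{\sqrt M}2\ge\Big(1+\frac{\sqrt M}2\Big)^{n/M}\ge M^{n/(4M)}.$$

Since $mn/M=\mu$, it follows that

$$\mathbb E\rho\le M^{-n/8}+\big(M^{n/(4M)}\big)^{-m/6}\le2M^{-\mu/24}.$$

Let $G$ be the event that $\rho\le M^{-\mu/48}$. Markov's inequality gives the stated bound on $\Pr[G]$. Conditional on any utilities of $Y$ for which $G$ holds, a row takes any given value with probability at most $\sqrt\rho\le M^{-\mu/96}$. The delta vector determines all $|X|\ge m/3$ rows, so it takes any given value with conditional probability at most $M^{-m\mu/288}=2^{-H}$. ∎

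*Proof of the corollaries.* The upper bounds are Theorems 1 and 2. For bounded $M$ the worst-case lower bounds are trivial, so it suffices to prove the high-probability claims. Take $h(\mathbf R)=\delta^{\mathbf R}$. By Theorem 3(i) and Lemma 8, with probability at least $1-2M^{-\mu/48}-2^{-H/2}$, every explanation has length at least

$$\min\{\kappa,\ H/(2w)\}.\tag{1}$$

The axiomatization $\mathcal S_{\rm Borda}$ is $(N,2)$-Horn with $N\le2^m+m!+3$. We use one template for each elementary or cyclic delta vector, the empty template for **CANC**, and one or two identity maps for the remaining axioms. Neutrality and faithfulness add $2\cdot m!$ templates. With or without them, $w=O(m\log m+\log n)$ and $\kappa=\Omega(m^2)$. So (1) is

$$\Omega\Big(\frac{m\mu\log M}{m\log m+\log n}\Big),$$

which is $\Omega(n)$ for $n\le m$ and $\Omega(L(m,n))$ for $n>m$. This proves Corollary 2.

For **SYM**, use one template for each $m$-cycle, consisting of a basis of the invariant subspace of $\Delta$. That subspace has dimension at most $m$. Thus $\mathcal S_{\rm Sym}$ is Horn with $r=m$, $w=O(m\log M)$, and $\kappa=\Omega(m)$, and (1) is $\Omega(\mu)$.

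It remains to prove a bound of $\Omega(\log m)$ when $n\le m$. It suffices to do so for $\mathcal S_{\rm Sym}$, which contains $\mathcal S_{\rm Borda}$. Consider an explanation with $k<\kappa$ steps. By Lemma 2, $\delta^{\mathbf R^n}$ is a linear combination of the delta vectors in at most $k$ instances of **ELEM**, **SYM**, and **CANC**. The last two kinds have $\beta=0$. Hence $\beta(\delta^{\mathbf R^n})$ is a combination of a constant vector and at most $k$ indicator vectors, so there are at most $2^k$ distinct Borda scores.

On the other hand, condition on all ballots but the last. Two given alternatives then have equal scores only if their positions on the last ballot differ by one specific signed amount. This has probability at most $1/m$. So the expected number of ordered pairs with equal scores, including the pairs $(a,a)$, is at most $2m$. If there are at most $\sqrt m$ distinct scores, then by Cauchy–Schwarz there are at least $m^{3/2}$ such pairs, which has probability at most $2/\sqrt m$. Therefore, with high probability, every explanation has at least $\min\{\kappa,\frac12\log m\}$ steps. ∎

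## C Details for Plurality and Approval Voting

*Proof of Corollary 3.* Let $z$ be the score vector, with maximum entry $z^*\le n$. We choose positive integers $p_1,\dots,p_j$ with sum $z^*$ such that every deficit $z^*-z_a$ is a subset sum. One choice is the list of gaps between consecutive distinct values among $z^*$ and the deficits, which has $j\le m$. Another is $1,2,4,\dots,2^{t-1}$ together with $z^*-2^t+1$, where $t=\lfloor\log z^*\rfloor$, which has $j\le\log(2n)$.

Fix such a subset for each alternative, and let $A_i$ contain the alternatives whose subset omits $i$. Then $z=\sum_ip_i\mathbf 1_{A_i}$, and $\bigcap_iA_i$ is the set of winners. Apply **INIT** to base profiles with score vectors $p_i\mathbf 1_{A_i}$, combine them by **ADD**, and finish with **EMB**. This takes $O(j)$ steps.

For the lower bound, apply Theorem 3(ii) with $d=m$, $q=1$, and $N=2^m-1$, so that $w=O(m+\log n)$. Any set of at most $m-2$ functionals $v_a-v_b$ corresponds to a disconnected graph on $\mathcal A$. The indicator of a component lies in all their kernels, and adding large positive and large negative multiples of it to any vector gives different winners. Hence $s\ge m-1$.

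For plurality, $\xi$ is uniform on $m$ points, so $\alpha\ge1/m$. For approval voting, a non-zero functional takes any one value on at most $2^{m-1}$ of the $2^m-1$ ballots, so $\alpha\ge1/3$. In both cases, $n\ge m^3$ gives $\ell\ge n^{1/3}/18-2$. So, with high probability, the length is

$$\Omega\Big(\min\Big\{m,\ \frac{m\log n}{m+\log n}\Big\}\Big)=\Omega(\min\{m,\log n\}).\qquad∎$$
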